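# Exact order of the approximate gradient method with non-matching Runge-Kutta schemes and Armijo step search for unconstrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the accuracy of the progressively refining gradient method of Chryssoverghi, for a Runge-Kutta scheme of order $m$ and piecewise polynomial controls of degree $m-1$, near a smooth coercive solution of an unconstrained optimal control problem. Although states, adjoints, costs and gradients are all approximated to order $m$, the Armijo search can fail on many consecutive meshes. For regular initial controls close to the solution, a fine initial mesh, enough iterations per mesh, and an initial step below an explicit bound, we prove an $L^2$ error estimate whose order $r$ is computed from a single Runge-Kutta step. If $r<m$, this order cannot be improved uniformly in the initial data. Every explicit scheme of exact order $m\ge3$ has $r<m$ for some problem. The worst-case order is $8/3$ for the fourth order 3/8 scheme and $16/5$ for the classical fourth order scheme. Under the same assumptions, a step test that uses only gradients restores the order $m$. An explicitly solved example exhibits the order $8/3$ along a single run.

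**Keywords:** optimal control, gradient method, Armijo step search, non-matching Runge-Kutta schemes, progressive refining, order reduction.

## 1. Introduction

The solutions of optimal control problems discretized by Runge-Kutta schemes have been analyzed in Schwartz and Polak (1996), Hager (2000), and Dontchev, Hager and Veliov (2000). Sandu (2006) showed that the matching adjoint has the order of the scheme at the mesh points. When the adjoint equation is discretized separately, the resulting gradient is not that of the discrete cost, and descent methods can break down; see Burkardt, Gunzburger and Peterson (2002). Pironneau and Polak (2002) obtain convergence by increasing the precision when the descent is insufficient. Methods with inexact values or gradients are also studied in Kelley and Sachs (2003), Berahas, Cao and Scheinberg (2021), and Macedo and Bueno (2025). If the errors in an Armijo test are treated as unstructured noise of size $h^m$, the accuracy guaranteed for a strongly convex problem is $O(h^{m/2})$.

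Chryssoverghi (2005) combines a scheme of order $m$, a non-matching adjoint, piecewise polynomial controls, an Armijo search on the discrete cost, and progressive refining. The search is allowed to fail, in which case the control is left unchanged. For coercive unconstrained problems, Theorem 4.2 of that paper bounds the squared error by a computable residual plus $O(h^m)$ at best, assuming that the iterates and their divided differences stay bounded. The numerical tests, made with the 3/8 scheme and cubic controls, indicate order 4.

In this paper, we ask how far the failed searches can leave the controls behind the mesh, that is, what the order of the whole algorithm is. The answer is in general neither $m/2$ nor $m$. An error of amplitude $H^m$, inherited from an earlier mesh $H$, has a $k$-th derivative of size $H^{m-k}$. Removing it lowers the true cost by about $H^{2m}$. On the current mesh $h$, it also changes the discretization error of the cost by about $h^{\mu_k}H^{m-k}$, for an integer $\mu_k$ defined in Section 3. Balancing these quantities suggests the order
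$$r=\min_{1\le k\le m-1}\frac{m\mu_k}{m+k}.$$

We prove that this is the sharp uniform order near a smooth coercive solution, for controls of degree $m-1$. The upper bound (Theorem 4.1) restricts the initial data and the initial step, and requires enough iterations on each mesh, but assumes nothing about the later iterates. The lower bound (Theorem 4.2) holds for all search parameters. Theorem 4.3 shows that the loss disappears with a test of the type introduced by Hager and Zhang (2005) to cope with rounding errors. In Section 5 we evaluate $r$, prove that no explicit scheme of exact order $m\ge3$ escapes the loss, and solve an example.

## 2. The continuous optimal control problem

We minimize $G(w):=g(y_w(T))$, where
$$y_w'=f(t,y_w,w)\ \text{ in } I:=[0,T],\qquad y_w(0)=y^0,$$
with $y_w(t)\in\mathrm R^p$, $w(t)\in \mathrm R^q$, and $f,g$ of class $C^\infty$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are both based on the Euclidean norm $|\cdot|$. With $\mathcal H(t,y,z,u):=z^Tf(t,y,u)$, the adjoint and the gradient are given by
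$$z_w'=-f_y^Tz_w,\qquad z_w(T)=\nabla g(y_w(T)),\qquad G'(w)=\mathcal H_u(\cdot,y_w,z_w,w).$$

Throughout, $w^*\in C^\infty(I,\mathrm R^q)$ is a control, with state $y^*$ and adjoint $z^*$, such that for some $\lambda>0$
$$G'(w^*)=0,\qquad G''(w^*)(v,v)\ge\lambda\|v\|_2^2\quad\text{for all } v\in L^\infty. \tag{2.1}$$
Set $R(t):=\mathcal H_{uu}(t,y^*(t),z^*(t),w^*(t))$ and $\Lambda:=\max_I|R(t)|$. Taking $v$ supported in short intervals shows that the eigenvalues of $R(t)$ lie in $[\lambda,\Lambda]$.

We recall some well-known consequences of Gronwall's inequality and of the formula for the second variation.

**Proposition 2.1** *There are an $L^\infty$ ball $\mathcal B$ centered at $w^*$ and constants $C,L$ such that, for $w\in\mathcal B$,*
$$\|y_w-y^*\|_\infty+\|z_w-z^*\|_\infty\le C\|w-w^*\|_2,$$
$$|(G''(w)-G''(w^*))(v,v)|\le C\|w-w^*\|_\infty\|v\|_2^2,\qquad \tfrac\lambda2\|v\|_2^2\le G''(w)(v,v)\le L\|v\|_2^2.$$
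*In particular,*
$$\tfrac\lambda2\|w-w^*\|_2\le\|G'(w)\|_2\le L\|w-w^*\|_2,$$
$$\tfrac\lambda4\|w-w^*\|_2^2\le G(w)-G(w^*)\le\tfrac L2\|w-w^*\|_2^2.$$

## 3. Discretizations

Fix integers $N_0\ge1$ and $M\ge2$. The *mesh sizes* are the numbers $h=T/(N_0M^j)$, $j\ge0$. The *cells* of the mesh $h$ are the intervals between consecutive points $t_i=ih$.

Fix an explicit Runge-Kutta scheme of order $m\ge2$, with coefficients $a_{ij}$, weights $\beta_j$ and abscissae $\theta_i=\sum_ja_{ij}\in[0,1]$. Set $l:=m-1$, and let $W_h$ be the space of controls that are polynomials of degree $\le l$ on each cell, with no continuity imposed. Derivatives are always taken cell by cell, with one-sided values at the end-points.

Let $\Phi_h(t,y;u)$ be the result of one step of the scheme, started from $y$ at time $t$ with the control $u$. The discrete cost is
$$G_h(w):=g(y_N),\qquad y_i=\Phi_h(t_{i-1},y_{i-1};w),\quad y_0=y^0,\quad N=T/h.$$

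Choose nodes $0\le x_0<\dots<x_l\le1$ and weights $C_l^k>0$ with sum 1. In Chryssoverghi (2005) these are the Newton-Cotes nodes and weights. Let $I_h$ denote interpolation in $W_h$ at the points $t_i^k:=t_{i-1}+x_kh$, and set
$$(u,v)_h:=h\sum_{i,k}C_l^k\,u(t_i^k)^Tv(t_i^k),\qquad \|v\|_h^2:=(v,v)_h.$$

The *approximate gradient* $\Gamma_h(w)\in W_h$ interpolates the values $\mathcal H_u(t_i^k,y_i^k,z_i^k,w(t_i^k))$. Here $y_i^k,z_i^k$ are obtained by applying the scheme forward to the state equation and backward to the adjoint equation, with intermediate approximations of local error $O(h^m)$. In Sections 3 and 4 we use only the following property (see Chryssoverghi, 2005, Theorems 3.3 and 3.4 and their proofs). If $h$ is small and
$$w\in W_h\cap\mathcal B,\qquad \max_{0\le k\le l}\|(w-w^*)^{(k)}\|_\infty\le1, \tag{3.1}$$
then $y_i^k$ and $z_i^k$ differ from $y_w(t_i^k)$ and $z_w(t_i^k)$ by at most $Ch^m$.

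Since $w^{(m)}=0$, condition (3.1) also bounds the $m$-th derivative of $G'(w)$ on each cell. Interpolation estimates and inverse inequalities therefore give
$$\|(\Gamma_h(w)-G'(w))^{(k)}\|_\infty\le Ch^{m-k},\qquad 0\le k\le l. \tag{3.2}$$
Constants $C$ never depend on the mesh or on the control. Dependence on a further parameter is shown by a subscript.

An iterate carries errors from all earlier meshes, so we measure its regularity on all meshes at once. Let $\Pi_l$ be the space of vector polynomials of degree $\le l$, and define
$$E_J(v):=\inf_{P\in\Pi_l}\|v-P\|_{L^\infty(J)},\qquad [v]:=\sup_J|J|^{-m}E_J(v),$$
where $J$ runs over the cells of all meshes. For $v\in W_h$ and $u\in C^m(I)$, Taylor's formula gives
$$[v]\le\|u^{(m)}\|_\infty+h^{-m}\|v-u\|_\infty. \tag{3.3}$$
In particular, $[I_hu]$ is bounded independently of $h$. The seminorm $[\cdot]$ and the telescoping argument in the next lemma come from the theory of approximation spaces (DeVore and Lorentz, 1993).

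**Lemma 3.1** *Let $v\in W_h$, $[v]\le B$ and $0\le k\le l$.*

*(i) If $H\ge h$ is a mesh size and $v_H\in W_H$ is a best uniform approximation of $v$ on each cell, then $\|(v-v_H)^{(k)}\|_\infty\le CBH^{m-k}$.*

*(ii) If $\|v\|_2\le B\varepsilon$, where $h^m\le\varepsilon\le1$, then*
$$\|v^{(k)}\|_2\le CB\varepsilon^{1-k/m},\qquad \|v^{(k)}\|_\infty\le CB\varepsilon^{1/(2m)}.$$

*Proof.* (i) For mesh sizes $h<H'\le H$ we have $\|v_{H'}-v_{H'/M}\|_\infty\le2BH'^m$. The $k$-th derivative of this difference is therefore at most $CBH'^{m-k}$. We sum over $H'$, using $v_h=v$ and $k<m$.

(ii) Let $H$ be the largest mesh size not exceeding $\varepsilon^{1/m}$. Then $H\ge h$, $H\ge C^{-1}\varepsilon^{1/m}$ and $\|v_H\|_2\le CB\varepsilon$. The result follows from (i) and the inverse inequalities
$$\|v_H^{(k)}\|_2\le CH^{-k}\|v_H\|_2,\qquad \|v_H^{(k)}\|_\infty\le CH^{-k-1/2}\|v_H\|_2.\qquad\blacksquare$$

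If $w\in W_h$, $[w]\le B$, $\|w-w^*\|_2\le B\varepsilon$ and $h^m\le\varepsilon\le1$, then the lemma applied to $w-I_hw^*$ yields
$$\max_{0\le k\le l}\|(w-w^*)^{(k)}\|_\infty\le C_B\varepsilon^{1/(2m)}. \tag{3.4}$$
Thus (3.1) and (3.2) hold when $\varepsilon$ is small. The smallness threshold depends on $B$, but the constant in (3.2) does not.

**Lemma 3.2** *(Regularity) Let $w\in W_h$, $[w]\le B$ and $d:=\Gamma_h(w)$. The following statements hold when $\varepsilon:=\max(\|w-w^*\|_2,h^m)$ is sufficiently small, depending on $B$ and, in (i), on $\bar\tau$.*

*(i) For each $\bar\tau\in(0,2/\Lambda)$ there is a constant $B_1$ such that, if $B\ge B_1$, then $[w-\tau d]\le B$ for all $\tau\in[0,\bar\tau]$.*

*(ii) $[d]\le C_B$ and $\|d\|_2\le C\varepsilon$.*

*Proof.* (i) Set $\lambda':=\min(\lambda,2/\bar\tau-\Lambda)>0$, so that
$$|\mathrm{Id}-\tau R(t)|\le1-\tau\lambda',\qquad 0\le\tau\le\bar\tau.$$
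Let $J$ be a cell of length $H$. If $H\le h$, then $E_J(w-\tau d)=0$.

Suppose that $h<H\le H_0$, where $H_0$ is small and depends on $B$. Write $w=P+\varrho$ on $J$, with $P$ a best approximation, so that $\|\varrho\|_\infty\le BH^m$. By Lemma 3.1 (i), we may choose $H_0$ so that the derivatives of $\varrho$ of orders $0,\dots,l$ are bounded by 1. By (3.1), those of $P$ are then bounded independently of $B$.

Let $(\bar y,\bar z)$ solve the state and adjoint equations on $J$ with the control $P$, starting from the values of $(y_w,z_w)$ at the left end-point. It differs from $(y_w,z_w)$ by at most $CH\|\varrho\|_\infty$. The function $F:=\mathcal H_u(\cdot,\bar y,\bar z,P)$ has an $m$-th derivative bounded independently of $B$, so $E_J(F)\le CH^m$. On $J$ we have
$$G'(w)=F+R\varrho+\xi,\qquad |\xi|\le C(H+\|w-w^*\|_\infty+\|\varrho\|_\infty)\|\varrho\|_\infty\le\tfrac{\lambda'}2\|\varrho\|_\infty,$$
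provided that $H_0$ and $\varepsilon$ are small. Hence
$$w-\tau d=(P-\tau F)+(\mathrm{Id}-\tau R)\varrho-\tau\xi-\tau(d-G'(w)),$$
and (3.2) gives
$$E_J(w-\tau d)\le(1-\tau\lambda'/2)BH^m+C'\tau H^m,$$
with $C'$ independent of $B$. This is at most $BH^m$ if $B\ge2C'/\lambda'$.

Finally, suppose that $H>H_0$. For small $\varepsilon$, (3.2) and (3.4) give $\|w-\tau d-w^*\|_\infty\le H_0^m$, so that $E_J(w-\tau d)\le([w^*]+1)H^m$. We take $B_1:=\max(2C'/\lambda',[w^*]+1)$.

(ii) Apply (i) with $\tau=\bar\tau=1/\Lambda$ and the bound $\max(B,B_1)$, and use $[d]\le\Lambda([w]+[w-d/\Lambda])$. The bound on $\|d\|_2$ follows from (3.2) and Proposition 2.1. ∎

We now isolate the part of the gradient mismatch that determines the order. For $0\le k\le l$, define $\rho_k(t,h)\in\mathrm R^q$ by
$$\rho_k(t,h)^Tv:=\frac1h\,\frac{d}{d\eta}\Big|_{\eta=0}z^*(t+h)^T\,\Phi_h\Big(t,y^*(t);\,w^*+\eta v\frac{(\cdot-t)^k}{k!}\Big),\qquad v\in \mathrm R^q.$$
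These functions are smooth up to $h=0$, because $\Phi_h(t,y;u)-y$ contains the factor $h$. For $d\in W_h$, set
$$S_h(d):=h\sum_{i=1}^N\sum_{k=1}^l\rho_k(t_{i-1},h)^Td^{(k)}(t_{i-1}+).$$

**Lemma 3.3** *(Mismatch) We have $\rho_k(t,h)=O(h^m)$, uniformly in $t$. Moreover, let $w,d\in W_h$ satisfy*
$$[w],[d]\le B,\qquad \|w-w^*\|_2,\|d\|_2\le B\varepsilon,\qquad h^m\le\varepsilon.$$
*If $\varepsilon$ is sufficiently small, the exact derivative of the discrete cost satisfies*
$$|DG_h(w)d-(G'(w),d)_2-S_h(d)|\le C_Bh^m\varepsilon.$$

*Proof.* Represent a polynomial control on $[t,t+h]$ as $\sum_kU_k(\cdot-t)^k/k!$. Let $\Phi(t,y,h,U)$ and $\Psi(t,y,h,U)$ be the numerical and exact steps. Both have the form
$$y+hF(t,y,h,U_0,hU_1,\dots,h^lU_l)$$
with a smooth $F$; for $\Psi$ this is seen by rescaling time to $[0,1]$. Since the scheme has order $m$, the difference $\mathcal L:=\Phi-\Psi$ is also $h^{m+1}$ times a smooth function of $(t,y,h,U)$. On bounded sets and for small $h$, these two representations give
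$$\begin{aligned}
&|\Phi_y-\mathrm{Id}|+|\Phi_{yy}|\le Ch,\qquad |\Phi_{U_k}|+|\Phi_{yU_k}|\le Ch^{k+1},\\
&|\mathcal L|+|\mathcal L_y|+|\mathcal L_{U_k}|+|\mathcal L_{yU_k}|\le Ch^{m+1},\qquad |\mathcal L_{U_jU_k}|\le Ch^{1+\max(m,j+k)}.
\end{aligned}\tag{3.5}$$

Let $U^*$ represent the interpolant of $w^*$ on $[t,t+h]$. Replacing $w^*$ by this interpolant changes the derivative of either step in the direction $v(\cdot-t)^k/k!$ by $O(h^{m+k+1}|v|)$. For the exact step at $w^*$, a control variation $\delta u$ produces a state variation with
$$z^*(t+h)^T\delta y(t+h)=\int_t^{t+h}G'(w^*)^T\delta u=0.$$
Therefore
$$z^*(t+h)^T\mathcal L_{U_k}(t,y^*(t),h,U^*)=h\rho_k(t,h)^T+O(h^{m+k+1}). \tag{3.6}$$
Together with (3.5), this proves that $\rho_k=O(h^m)$.

Let $U^i$ and $U^{*i}$ represent $w$ and $I_hw^*$ on the $i$-th cell, and set $D_{ik}:=d^{(k)}(t_{i-1}+)$. By equivalence of norms on polynomials,
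$$h\sum_i|D_{ik}|^2\le C\|d^{(k)}\|_2^2\le Ch^{-2k}\|d\|_2^2. \tag{3.7}$$
The same inequalities hold for $e:=w-I_hw^*$. Omitting the arguments $t_{i-1}$ and $h$, the chain rule gives
$$DG_h(w)d=\sum_{i,k}\zeta_i^T\Phi_{U_k}(y_{i-1},U^i)D_{ik},$$
$$(G'(w),d)_2=\sum_{i,k}z_w(t_i)^T\Psi_{U_k}(y_w(t_{i-1}),U^i)D_{ik}.$$
Here $\zeta_N=\nabla g(y_N)$ and $\zeta_{i-1}=\Phi_y^T\zeta_i$, while $z_w(t_{i-1})=\Psi_y^Tz_w(t_i)$. By (3.5) and the discrete Gronwall inequality, $y_i-y_w(t_i)$ and $\zeta_i-z_w(t_i)$ are $O(h^m)$. Hence, by (3.5) and (3.7),
$$DG_h(w)d-(G'(w),d)_2=\sum_{i,k}z_w(t_i)^T\mathcal L_{U_k}(y_w(t_{i-1}),U^i)D_{ik}+O(h^m\|d\|_2).$$

Replacing $(y_w,z_w)$ by $(y^*,z^*)$ changes the last sum by at most
$$C_Bh^m\varepsilon\sum_k\|d^{(k)}\|_2\le C_Bh^m\varepsilon.$$
Replacing then $U^i$ by $U^{*i}$ changes it, by (3.5), (3.7) and Lemma 3.1, by at most
$$C_B\sum_{j,k}h^{\max(m,j+k)}\|e^{(j)}\|_2\|d^{(k)}\|_2\le C_B\sum_{j,k}h^{\max(m,j+k)}\varepsilon^{2-(j+k)/m}.$$
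Each term of this sum is at most $h^m\varepsilon$. For $j+k\le m$ this follows from $\varepsilon\le1$, and for $j+k>m$ from $h\le\varepsilon^{1/m}$.

By (3.6) and (3.7), the resulting expression is $S_h(d)+O(h^m\|d\|_2)$, where the terms with $k=0$ are included in the remainder. ∎

For $1\le k\le l$, let $\mu_k$ be the largest integer in $[m,m+k]$ such that $\rho_k(t,h)=O(h^{\mu_k})$ uniformly in $t$. We define the *search order*
$$r:=\min_{1\le k\le l}\frac{m\mu_k}{m+k}\le m. \tag{3.8}$$
It depends only on the problem and the Runge-Kutta coefficients.

## 4. Approximate gradient method

Without constraints, the direction-finding step of Chryssoverghi (2005) has the solution $w-\Gamma_h(w)/\gamma$ and the minimum value $-\|\Gamma_h(w)\|_h^2/(2\gamma)$. We omit the optional enlargement of the step, as was done in the tests of that paper. The method then takes the following form.

**Algorithm**

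*Step 1.* Choose a mesh size $h_1$, a control $w_1\in W_{h_1}$, and parameters $b,c\in(0,1)$ and $s,\gamma>0$. Set $\bar\tau:=s/\gamma$ and $n:=1$.

*Step 2.* With $h:=h_n$ and $w:=w_n$, compute $d:=\Gamma_h(w)$.

*Step 3.* Look for the first $\tau$ in the sequence $\bar\tau,c\bar\tau,c^2\bar\tau,\dots$ such that
$$G_h(w-\tau d)-G_h(w)\le-\tfrac12b\tau\|d\|_h^2. \tag{4.1}$$
If there is one, set $w_{n+1}:=w-\tau d$. Otherwise the search *fails*, and $w_{n+1}:=w$.

*Step 4.* Take $h_{n+1}=h_n$ or $h_{n+1}=h_n/M$, following any refining schedule for which $h_n\to0$. Increase $n$ by one and return to Step 2.

**Lemma 4.1** *Let $w,d,B,\varepsilon$ be as in Lemma 3.2, and let $\bar\tau>0$ be arbitrary. For small $\varepsilon$ and $0<\tau\le\bar\tau$,*
$$\frac{G_h(w-\tau d)-G_h(w)}\tau=\frac{G(w-\tau d)-G(w)}\tau-S_h(d)+O(h^m\varepsilon), \tag{4.2}$$
$$\frac{G(w-\tau d)-G(w)}\tau=-\Big(1-\frac{\xi L\tau}2\Big)\|d\|_2^2+O(h^m\varepsilon)\quad\text{for some }\xi\in[0,1], \tag{4.3}$$
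$$\|d\|_h^2=\|d\|_2^2+O(h\varepsilon^{2-1/m}),\qquad |S_h(d)|\le C_B\sum_{k=1}^lh^{\mu_k}\varepsilon^{1-k/m}. \tag{4.4}$$
*The implied constants depend on $B$ and $\bar\tau$.*

*Proof.* By Lemma 3.2 (ii), Lemma 3.3 applies with a larger $B$ along the segment from $w$ to $w-\bar\tau d$. Integration gives (4.2). Taylor's formula, Proposition 2.1 and (3.2) give (4.3).

Since the quadrature weights are positive with sum 1,
$$|(u,v)_h-(u,v)_2|\le h(\|u'\|_2\|v\|_2+\|u\|_2\|v'\|_2),\qquad u,v\in W_h. \tag{4.5}$$
Both statements in (4.4) now follow from Lemma 3.1 (ii), together with (4.5) and (3.7). ∎

**Theorem 4.1** *(Error estimate) Suppose that $s\Lambda<2\gamma$, and let $B_0>0$. There are constants $\delta,C,K>0$ such that every run with*
$$h_1\le\delta,\qquad \|w_1-w^*\|_2\le\delta,\qquad [w_1]\le B_0$$
*has the following properties.*

*(i) The controls $w_n$ and their piecewise derivatives are uniformly bounded. Whenever the $n$-th search fails, $\|w_n-w^*\|_2\le Ch_n^r$.*

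*(ii) If at least $K$ iterations are made on each mesh, then for all $n$*
$$\|w_n-w^*\|_2\le C\big(1+h_1^{-r}\|w_1-w^*\|_2\big)h_n^r.$$

*Proof.* Take $B:=\max(B_0,B_1)$, with $B_1$ from Lemma 3.2, and set $V_n:=G(w_n)-G(w^*)$. Consider one iteration at which $[w_n]\le B$ and $\varepsilon$ is small. Lemma 3.2 gives $[w_{n+1}]\le B$.

Suppose first that $\|w_n-w^*\|_2\ge C_1h^r$, where $C_1\ge1$. Then $\varepsilon=\|w_n-w^*\|_2$. Since $r\le m$ and $\mu_k\ge r(m+k)/m$, each of the quantities
$$h^m\varepsilon,\qquad h\varepsilon^{2-1/m},\qquad h^{\mu_k}\varepsilon^{1-k/m}$$
is at most $C_1^{-1/m}\varepsilon^2$. We can therefore fix $C_1$ so large that $\|d\|_2\ge\lambda\varepsilon/4$, and that $|S_h(d)|$ and each of the three remainders in Lemma 4.1 are at most $b\|d\|_2^2/16$.

For $\tau\le\min(\bar\tau,1/(2L))$, the left side of (4.1) is then at most $-\frac9{16}\tau\|d\|_2^2$, and its right side is at least $-\frac{17}{32}\tau\|d\|_2^2$. The search thus succeeds, with $\tau\ge\min(\bar\tau,c/(2L))$. For the accepted step, (4.1), (4.2) and (4.4) give
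$$V_{n+1}\le V_n-\tfrac14b\tau\|d\|_2^2\le\vartheta V_n,$$
with a fixed $\vartheta\in(0,1)$, because $V_n\le L\varepsilon^2/2$.

If instead $\|w_n-w^*\|_2<C_1h^r$, then $\|w_{n+1}-w^*\|_2\le Ch^r$ by Lemma 3.2 (ii). In both cases,
$$V_{n+1}\le\max(\vartheta V_n,\,C_2h_n^{2r}). \tag{4.6}$$
For small $\delta$, induction gives $[w_n]\le B$ and $V_n\le\max(V_1,C_2h_1^{2r})$, so that $\varepsilon$ remains small at every iteration. Together with (3.4), this proves (i).

Now choose $K$ with $\vartheta^KM^{2r}\le1$. If $j\le n$ and $h_j=M^\nu h_n$, then $n-j\ge(\nu-1)K$, and hence $\vartheta^{n-j}h_j^{2r}\le M^{2r}h_n^{2r}$. Iterating (4.6), we obtain
$$V_n\le M^{2r}\max(V_1h_1^{-2r},\,C_2/\vartheta)\,h_n^{2r}.$$
Proposition 2.1 then gives (ii). ∎

The condition $s\Lambda<2\gamma$ involves only $\mathcal H_{uu}$. The norm of $G''$ can be much larger than $\Lambda$, so this condition does not make the search redundant.

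The next theorem shows that the exponent is sharp for each individual problem with $r<m$.

**Theorem 4.2** *(Stagnation) Suppose that $r<m$, and let $b,c,s,\gamma$ be arbitrary. There is a constant $C_0$ such that, for every sufficiently small mesh size $H$, some $w_1\in W_H$ satisfies*
$$[w_1]\le C_0,\qquad \|w_1-w^*\|_\infty\le C_0H^m,\qquad \|w_1-w^*\|_2\ge H^m,$$
*and the search at $w_1$ fails on every mesh $h$ with*
$$C_0H^{m/r}\le h\le H.$$
*Consequently, $r$ cannot be replaced by a larger exponent in either part of Theorem 4.1.*

*Proof.* The set $\mathcal K:=\{k:\mu_k<m+k\}$ is not empty. For $k\in\mathcal K$, Taylor's formula gives
$$\rho_k(t,h)=h^{\mu_k}(\kappa_k(t)+O(h)),$$
with a smooth function $\kappa_k\not\equiv0$.

Set $w_1:=I_Hw^*-\psi$, where on the cell of the mesh $H$ with left end-point $t_J$
$$\psi(t):=R(t_J)^{-1}\sum_{k\in\mathcal K}A_kH^{m-k}\kappa_k(t_J)\frac{(t-t_J)^k}{k!}.$$
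The constants $A_k>0$ will be fixed first, and $H$ will then be taken small. The error $e:=w_1-w^*$ satisfies $\|e^{(j)}\|_\infty\le C_AH^{m-j}$ for $j\le l$. Hence (3.1) holds, and $[w_1]\le C_A$ by (3.3).

For $k\ge1$, the $k$-th time derivative of $G'(w)$ on a cell has the form
$$\mathcal H_{uu}(t,y_w,z_w,w)\,w^{(k)}+F_k(t,y_w,z_w,w,\dots,w^{(k-1)}),$$
with $F_k$ smooth. It vanishes for $w=w^*$. Subtracting, we find
$$G'(w_1)^{(k)}=Re^{(k)}+O_A(H^{m-k+1}),\qquad 1\le k\le l.$$
Let $h\le H$ and $d:=\Gamma_h(w_1)$. By (3.2), $\|d^{(k)}\|_\infty\le C_AH^{m-k}$. For $k\in\mathcal K$ we have more precisely
$$d^{(k)}(t)=-H^{m-k}\Big[A_k\kappa_k(t)+O\Big(1+\sum_{j\in\mathcal K,\,j>k}A_j\Big)+O_A(H)\Big].$$
The constant in the middle term is independent of the $A_j$, because the constants in (3.2) and in the interpolation error of $w^*$ are.

It follows that an index $k\in\mathcal K$ contributes to $-S_h(d)$ at least
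$$h^{\mu_k}H^{m-k}\Big[A_k\|\kappa_k\|_2^2-C\Big(1+\sum_{j\in\mathcal K,\,j>k}A_j\Big)-C_AH\Big].$$
Choose the $A_k$, in decreasing order of $k$, so large that each bracket is at least 1 for small $H$. For the largest $k\in\mathcal K$, an inverse inequality gives
$$\|\psi\|_2\ge C^{-1}H^k\|\psi^{(k)}\|_2\ge C^{-1}A_kH^m.$$
We take this first constant large enough to ensure also that $\|e\|_2\ge H^m$.

An index $k\notin\mathcal K$ contributes at most $C_Ah^{m+k}H^{m-k}\le C_AH^{2m}$ in absolute value. Since $\varepsilon\le C_AH^m$, formulas (4.2) and (4.3) yield, for all $\tau\in(0,\bar\tau]$,
$$\frac{G_h(w_1-\tau d)-G_h(w_1)}\tau\ge\sum_{k\in\mathcal K}h^{\mu_k}H^{m-k}-C_AH^{2m}.$$
An index attaining the minimum in (3.8) belongs to $\mathcal K$ and satisfies $(m+k)/\mu_k=m/r$. The right side is therefore positive for $h\ge C_0H^{m/r}$, if $C_0$ is large. Every trial step then increases the discrete cost, and the search fails.

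Start a run at $w_1$ with $h_1=H$. Whatever the refining schedule, $w_n=w_1$ on the last mesh of the stated range. There $h_n\le MC_0H^{m/r}$, so
$$\|w_n-w^*\|_2\ge H^m\ge C^{-1}h_n^r.$$
As $H\to0$, this contradicts the estimates of Theorem 4.1 with any exponent $r'>r$. For part (ii), note that both $h_n^{r'}$ and $(h_n/H)^{r'}H^m$ are $o(H^m)$. ∎

The loss of order is caused by the test alone. Following Hager and Zhang (2005), we replace the cost difference in (4.1) by the trapezoidal rule applied to the directional derivative. The test becomes
$$-\tfrac\tau2\big(\Gamma_h(w)+\Gamma_h(w-\tau d),\,d\big)_h\le-\tfrac12b\tau\|d\|_h^2. \tag{4.7}$$
It requires one approximate gradient per trial and no matching adjoint.

**Theorem 4.3** *(Full order) If (4.7) replaces (4.1) in the Algorithm, then Theorem 4.1 holds, under the same assumptions, with $m$ in place of $r$.*

*Proof.* In the setting of Lemma 4.1, apply Lemma 3.2 (ii) to both $w$ and $w-\tau d$. By Lemma 3.1, (4.5) and (3.2), the left side of (4.7), divided by $\tau$, equals
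$$-\tfrac12\big(G'(w)+G'(w-\tau d),d\big)_2+O(h\varepsilon^{2-1/m}+h^m\varepsilon).$$
By Proposition 2.1 and (3.4), the second derivative of $\tau\mapsto G(w-\tau d)$ differs from the constant $G''(w^*)(d,d)$ by $O(\varepsilon^{2+1/(2m)})$. The trapezoidal rule is exact for affine integrands, so the expression above equals
$$\frac{G(w-\tau d)-G(w)}\tau+O\big(h\varepsilon^{2-1/m}+h^m\varepsilon+\varepsilon^{2+1/(2m)}\big).$$
This replaces (4.2), and it contains no term $S_h(d)$. Its remainder, like those of (4.3) and (4.4), is at most $b\|d\|_2^2/16$ when $\varepsilon\ge C_1h^m$, with $C_1$ large and $\varepsilon$ small. The proof of Theorem 4.1 now applies with the exponent $m$. ∎

## 5. Examples

We first evaluate the search order. The 3/8 scheme used in Chryssoverghi (2005) has
$$\theta=(0,\tfrac13,\tfrac23,1),\qquad \beta=\tfrac18(1,3,3,1),$$
$$a_{21}=\tfrac13,\qquad (a_{31},a_{32})=(-\tfrac13,1),\qquad (a_{41},a_{42},a_{43})=(1,-1,1).$$
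The classical fourth order scheme has $\beta=\frac16(1,2,2,1)$ and the nonzero coefficients $a_{21}=a_{32}=\frac12$, $a_{43}=1$.

**Theorem 5.1** *(i) For every scheme of order $m$ and every problem satisfying (2.1), $r\ge m^2/(2m-1)$.*

*(ii) If the scheme has order $m\ge3$ but not order $m+1$, there is a problem with polynomial data and $G(w)=\frac12\|w\|_2^2$ for which $r\le m^2/(m+1)$.*

*(iii) For the 3/8 scheme, $r=8/3$ whenever, along the solution,*
$$\mathcal H_{uy}\,y^{*\prime\prime}+f_u^Tz^{*\prime\prime}\not\equiv0. \tag{5.1}$$
*For this scheme $r\ge8/3$ for every problem. For the classical fourth order scheme, the least value of $r$ over all problems is $16/5$.*

*Proof.* (i) This follows from $\mu_k\ge m$ and $k\le m-1$.

(ii) We adapt Butcher's construction of a differential system from a rooted tree (see Hairer, Nørsett and Wanner, 1993, Section II.2). Let $\mathcal T$ be a tree with $m+1$ vertices and root $o$, and let $\ell$ be a leaf with parent $v$. For each vertex $a\ne\ell$, introduce the equation
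$$y_a'=\prod_{a'\text{ child of }a}y_{a'},\qquad y_a(0)=0,$$
in which $y_\ell$ stands for the scalar control $w$ and empty products equal 1.

The variables off the path from $v$ to $o$ are monomials in $t$ with positive coefficients. Those on the path are linear in $w$. Thus $y_o(T)=\int_0^T\phi w\,dt$, where $\phi$ is obtained by multiplying by these monomials and integrating from $t$ to $T$ once for each edge of the path. If the path has $j$ edges, the monomials have total degree $m-1-j$. Hence $\phi$ has degree $m-1$, and its leading coefficient $\phi_0$ has the sign $(-1)^j$.

Add the equation $\bar y'=\frac12w^2-\phi(t)w$, $\bar y(0)=0$, and take $g:=y_o+\bar y$. Then $G(w)=\frac12\|w\|_2^2$ and $w^*=0$. The adjoints of $y_o$ and $\bar y$ equal 1.

Take one step from $t=0$ with the control $\eta t$. Its stage values are $\eta$ times those of a leaf variable. By the order conditions, all the $y_a$ with $a\ne o$ are computed exactly. The error in $y_o$ is $\eta h^{m+1}e(\mathcal T)$, where $e(\mathcal T)$ is the residual of the order condition of $\mathcal T$. The part of the error in $\bar y$ that is linear in $\eta$ is $-\eta h^{m+1}\phi_0e_0$, where $e_0:=\sum_j\beta_j\theta_j^m-1/(m+1)$. As in (3.6), the exact step contributes nothing to $\rho_1$, and so
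$$\rho_1(0,h)=h^m\big(e(\mathcal T)-\phi_0e_0\big).$$

Suppose that this vanished for all pairs $(\mathcal T,\ell)$. Since $m+1\ge4$, some tree has a leaf at distance 1 from the root and another at distance 2. These leaves give values of $\phi_0$ of opposite signs, which forces $e_0=0$. Then $e(\mathcal T)=0$ for every $\mathcal T$, and the scheme has order $m+1$, a contradiction. One of these problems therefore has $\mu_1=m$.

(iii) Let $Y_j$ be the stages of the step from $y^*(t)$ with the control $w^*$, and let $f_y^j,f_u^j$ be the Jacobians at these stages. Transposing the linearized stage equations gives
$$\rho_k=\frac{h^k}{k!}\sum_j\theta_j^k(f_u^j)^T\pi_j,\qquad \pi_j=\beta_jz^*(t+h)+h\sum_ia_{ij}(f_y^i)^T\pi_i.$$
Both schemes satisfy $\sum_i\beta_ia_{ij}=\beta_j(1-\theta_j)$. Set
$$\chi_j:=\beta_j\Big(\sum_ia_{ji}\theta_i-\frac{\theta_j^2}2\Big),\qquad \sigma_j:=\sum_i\beta_i\theta_ia_{ij}-\beta_j\frac{1-\theta_j^2}2.$$
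Taylor expansion then yields
$$\beta_j\big(Y_j-y^*(t+\theta_jh)\big)=h^2\chi_jy^{*\prime\prime}+O(h^3),$$
$$\pi_j-\beta_jz^*(t+\theta_jh)=-h^2\sigma_jz^{*\prime\prime}+O(h^3).$$
Since $\mathcal H_u=0$ along the solution,
$$\rho_k=\frac{h^{k+2}}{k!}\sum_j\theta_j^k\big(\chi_j\mathcal H_{uy}y^{*\prime\prime}-\sigma_jf_u^Tz^{*\prime\prime}\big)+O(h^{k+3}).$$

For the 3/8 scheme, $\chi=\frac1{48}(0,-1,2,-1)$ and $\sigma=\frac1{48}(1,-2,1,0)$. Hence $\mu_3\ge5$ and
$$\rho_2=-\frac{h^4}{432}\big(\mathcal H_{uy}y^{*\prime\prime}+f_u^Tz^{*\prime\prime}\big)+O(h^5).$$
The three quotients in (3.8) are at least $16/5$, $8/3$ and $20/7$, and the second equals $8/3$ under (5.1).

For the classical scheme, $\chi=\sigma=\frac1{24}(0,-1,1,0)$ and $\theta_2=\theta_3$, so $\mu_k\ge k+3$. The quotients are at least $16/5$, $10/3$ and $24/7$. By (ii), the value $16/5$ is attained. ∎

In the unconstrained test problem of Chryssoverghi (2005), $\mathcal H_{uy}=0$ and $z^*$ is constant. That problem therefore does not satisfy (5.1).

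The initial control in Theorem 4.2 depends on $H$. We now show that the Algorithm can itself produce such stagnation infinitely often. On $I=[0,1]$, consider
$$y_1'=w,\qquad y_2'=\tfrac12\Big(w-t^4-\tfrac{1-t^2}2\Big)^2+ty_1,\qquad y(0)=0,\qquad G(w):=y_2(1).$$
The adjoint is $((1-t^2)/2,\,1)$ for every control. Hence $G'(w)=w-w^*$, with $w^*(t)=t^4$.

We use the 3/8 scheme, cubic controls, the 3/8 Newton-Cotes rule and $M=3$. Intermediate values are taken from any third order continuous extension of the scheme. The adjoint is then computed exactly, and $\Gamma_h(w)=w-I_hw^*$.

**Proposition 5.1** *Apply the Algorithm to this problem with $h_1=1$, $w_1=0$ and any refining schedule.*

*(i) Let $b=1/2$ and $s=\gamma=1$. Define $j_0:=0$ and $j_{\nu+1}:=\lceil3j_\nu/2\rceil+1$. If $h_n=3^{-k}$ with $j_\nu\le k<j_{\nu+1}$, then $w_{n+1}=I_Hw^*$ with $H=3^{-j_\nu}$. Moreover,*
$$0<\limsup_{n\to\infty}h_n^{-8/3}\|w_{n+1}-w^*\|_2<\infty.$$

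*(ii) For all $b,c\in(0,1)$ and all $s\le\gamma$,*
$$\limsup_{n\to\infty}h_n^{-3}\|w_{n+1}-w^*\|_2>0.$$

*Proof.* Substituting the stages in the discrete cost, and using the values of $\sigma_j$ found above, we obtain
$$G_h(w)=\tfrac12\|w-I_hw^*\|_h^2+Z_h(w)+\text{const},$$
$$Z_h(v):=\frac{h^3}{48}\sum_i\big(v(t_i^0)-2v(t_i^1)+v(t_i^2)\big).$$
With $d=w-I_hw^*$, the test (4.1) is therefore equivalent to
$$X_h(w):=Z_h(w^*-w)\le\Big(1-\frac{b+\tau}2\Big)\|d\|_h^2. \tag{5.2}$$

Let $w=I_Hw^*$, with $H=\bar Nh$. On each cell of the mesh $H$ we have $w^*-w=H^4\omega(x)$, where $x\in[0,1]$ is the local coordinate and
$$\omega(x):=x(x-\tfrac13)(x-\tfrac23)(x-1).$$
The second difference of $w^*-w$ with step $h/3$ equals $(h^2/9)(H^2\omega''+2h^2/9)$. The mean of $\omega''(x)=12x^2-12x+22/9$ over the points $(i+1/3)/\bar N$, $0\le i<\bar N$, is $4/9-2/(3\bar N^2)$. Hence
$$X_h(I_Hw^*)=\frac{h^4(H^2-h^2)}{972}. \tag{5.3}$$
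Also, $\|w-w^*\|_2^2=H^8/17010$ and $\|d\|_h^2=H^8Q(\bar N)$, where $Q(\bar N)$ is the composite 3/8 rule for $\omega^2$. The Euler-Maclaurin formula gives
$$Q(\bar N)=\frac1{17010}+\frac{11}{10935\bar N^4}-\frac{80}{15309\bar N^6}+\frac{91}{21870\bar N^8}.$$
For $\bar N\ge3$ we thus have $1\le17010\,Q(\bar N)\le5/4$, and therefore
$$\frac{112}9\,\frac{h^4}{H^6}\le\frac{X_h(w)}{\|d\|_h^2}\le\frac{35}2\,\frac{h^4}{H^6}. \tag{5.4}$$

(i) By (5.2), the step $\tau=1$ is accepted if $X_h/\|d\|_h^2\le1/4$, and the search fails if this ratio is at least $3/4$. The step $\tau=1$ produces $I_hw^*$, which does not change again on that mesh.

At the first iteration, $X_1(0)=7/1944$ and $\|d\|_h^2\ge1/8$, so $w_2=I_1w^*$. Now let $w=I_Hw^*$, $H=3^{-j}$ and $h=3^{-k}$, with $k>j$. Then $h^4/H^6=3^{6j-4k}$.

If $k\le\lceil3j/2\rceil$, this number is at least $1/9$. The ratio in (5.4) then exceeds 1, and the search fails. If $k=\lceil3j/2\rceil+1$, the number is at most $1/81$. The ratio is then at most $35/162<1/4$, and the full step is accepted.

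This proves the description of the iterates by induction. For $j\le k\le\lceil3j/2\rceil$ we have $H^4\le3^{4/3}h^{8/3}$, and for the last such $k$ we have $H^4\ge h^{8/3}$. The statement on the upper limit follows.

(ii) Since $\tau\le1$, every iterate is a convex combination of 0 and of interpolants $I_Hw^*$. Until a step has been accepted on the current mesh $h\le1/3$, only meshes $H\ge3h$ occur in this combination.

For these meshes, (5.3) gives $X_h(I_Hw^*)\ge2h^6/243$. All second differences of $t^4$ are positive, and the last cell alone gives $X_h(0)\ge7h^5/432\ge2h^6/243$. Since $X_h$ is affine, (5.2) shows that the first accepted step on the mesh $h$ requires
$$\|d\|_h^2\ge2h^6/243.$$
The norms $\|\cdot\|_h$ and $\|\cdot\|_2$ are uniformly equivalent on $W_h$, and $\|I_hw^*-w^*\|_2=O(h^4)$. Hence, for small $h$, the last control produced on the mesh $3h$ has error at least $C^{-1}h^3$.

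This proves (ii) if steps are accepted on infinitely many meshes. Otherwise $w_n$ is eventually a fixed piecewise cubic function, which differs from $t^4$. ∎

Table 1 lists the first stagnation periods in case (i). The entries are rounded values of the exact formulas, and $h$ denotes the last mesh of the period.

Table 1.

| $H$ | Meshes on which every search fails | Actual $L^2$ error | $L^2$ error of $I_hw^*$ |
|---|---|---|---|
| $3^{-1}$ | $3^{-2}$ | $9.5\cdot10^{-5}$ | $1.2\cdot10^{-6}$ |
| $3^{-3}$ | $3^{-4},\,3^{-5}$ | $1.4\cdot10^{-8}$ | $2.2\cdot10^{-12}$ |
| $3^{-6}$ | $3^{-7},\dots,3^{-9}$ | $2.7\cdot10^{-14}$ | $5.1\cdot10^{-20}$ |
| $3^{-10}$ | $3^{-11},\dots,3^{-15}$ | $6.3\cdot10^{-22}$ | $1.8\cdot10^{-31}$ |

## 6. Final comments

Near a smooth coercive solution, and under the assumptions of Theorem 4.1, the uniform order of the approximate gradient method is given by (3.8). This formula does not involve the approximate adjoint, so computing the adjoint more accurately does not remove the loss. Additional iterations on each mesh do not remove it either, whereas the test (4.7) does.

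The results concern unconstrained problems and controls of maximal degree. Sharpness is meant uniformly in the initial mesh and control, and an individual run may converge faster. We have not proved the upper bounds for $s\Lambda\ge2\gamma$, a range that includes the parameters used in the tests of Chryssoverghi (2005). The stagnation result of Theorem 4.2 holds in that range as well.

## References

Berahas, A.S., Cao, L. and Scheinberg, K. (2021) Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optimization* **31** (2), 1489–1518.

Burkardt, J., Gunzburger, M. and Peterson, J. (2002) Insensitive functionals, inconsistent gradients, spurious minima, and regularized functionals in flow optimization problems. *Int. J. Computational Fluid Dynamics* **16** (3), 171–185.

Chryssoverghi, I. (2005) Approximate gradient projection method with general Runge-Kutta schemes and piecewise polynomial controls for optimal control problems. *Control and Cybernetics* **34** (2).

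DeVore, R.A. and Lorentz, G.G. (1993) *Constructive Approximation.* Springer, Berlin.

Dontchev, A.L., Hager, W.W. and Veliov, V.M. (2000) Second-order Runge-Kutta approximations in control constrained optimal control. *SIAM J. Numerical Analysis* **38** (1), 202–226.

Hager, W.W. (2000) Runge-Kutta methods in optimal control and the transformed adjoint system. *Numerische Mathematik* **87**, 247–282.

Hager, W.W. and Zhang, H. (2005) A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optimization* **16** (1), 170–192.

Hairer, E., Nørsett, S.P. and Wanner, G. (1993) *Solving Ordinary Differential Equations I.* Springer, Berlin.

Kelley, C.T. and Sachs, E.W. (2003) Truncated Newton methods for optimization with inaccurate functions and gradients. *J. Optimization Theory and Applications* **116** (1), 83–98.

Macedo, H.G. and Bueno, L.F. (2025) An inexact general descent method with applications in differential equation-constrained optimization. arXiv:2510.17581.

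Pironneau, O. and Polak, E. (2002) Consistent approximations and approximate functions and gradients in optimal control. *SIAM J. Control and Optimization* **41** (2), 487–510.

Sandu, A. (2006) On the properties of Runge-Kutta discrete adjoints. *Lecture Notes in Computer Science* **3994**, Springer, Berlin, 550–557.

Schwartz, A. and Polak, E. (1996) Consistent approximations for optimal control problems based on Runge-Kutta integration. *SIAM J. Control and Optimization* **34** (4), 1235–1269.
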